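# Matching the Set Cover Bound for Non-Metric $k$-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the non-metric $k$-median problem, each of $n$ clients is a non-negative function $f$ on a finite set $X$ of centers, and a set $S\subseteq X$ costs $\sum_f\min_{x\in S}f(x)$. How many centers does a polynomial-time algorithm need in order to pay *no more* than the best $k$ centers? For set cover, the special case in which every value is $0$ or $\infty$, the greedy algorithm uses at most $k(1+\ln(n/k))$. For general values, the best bound we know of [Young, 2025] is larger by a factor of two.

We close this gap. Our deterministic algorithm pays at most the optimum and opens $(1+o(1))\,k\cdot\min\{H_\Delta,\,1+\ln(n/k)\}$ centers, where $\Delta$ is the largest number of clients that one center can serve. The leading constant is optimal unless P = NP, even in metric spaces.

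The proofs have parallels in the framework of Feldman and Langberg, which controls the cost of arbitrary functions by counting, through range spaces and robust medians. Still with no loss in cost, we also obtain:

- $(1+o(1))\,k(1+\ln(n/k))$ centers with hard capacities, outliers and fault tolerance;
- total weight $(1+o(1))\,W\ln n$ when centers have weights and the budget is $W$;
- $O(dk\log 2k)$ centers, independently of $n$, when the ranges have VC-dimension $d$.

## 1 Introduction

Many clustering costs obey no triangle inequality. Examples are the distance from a point to a shape, the loss of a predictor on an example, and the price of serving a customer from a site. For such costs, $k$-median contains set cover. Hence no polynomial-time algorithm that opens only $k$ centers has a finite approximation ratio, unless P = NP.

The standard remedy, going back to Lin and Vitter [LV92], is to open more centers. An *$\alpha$-size approximation* opens at most $\alpha k$ centers and pays at most the cost of the best $k$. For set cover, the greedy algorithm achieves both $\alpha=H_\Delta=1+\frac12+\dots+\frac1\Delta$ and $\alpha=1+\ln(n/k)$ [Joh74, Lov75], while achieving $(1-\varepsilon)\ln n$ is NP-hard [DS14]. For general costs, a sequence of works [LV92, You00, CKNY08, You25] reached $\alpha=1+2\ln(n/k)$. This leaves the question of whether general costs are really harder than covering.

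### 1.1 This work

Let $F$ be a set of $n$ functions from a finite set $X$ to $\{0,1,2,\dots\}\cup\{\infty\}$. For $S\subseteq X$, put
$$f(S)=\min_{x\in S}f(x),\qquad \mathrm{cost}(S)=\sum_{f\in F}f(S),\qquad \mathrm{opt}_k=\min_{|S|\le k}\mathrm{cost}(S).$$
We assume that $\mathrm{opt}_k<\infty$. We also assume $1\le k<n$ and $k\le|X|$, since otherwise the problem is trivial. Throughout, $\lambda=\ln(n/k)$.

We show that general costs are no harder than covering, up to lower-order terms.

A related approach is the framework of Feldman and Langberg [FL11], which handles sums of arbitrary non-negative functions by counting. It does so in two ways. It estimates a cost from the sizes of the ranges defined by $f(x)\le r$. It also builds a clustering out of *robust medians*, which are cheap on all but a counted set of functions, and it treats the last few functions directly.

In [FL11] these tools yield coresets, and bicriteria solutions that lose a factor $1+\varepsilon$ and call a robust-median routine $\log n$ times. Size approximation is not considered there. Our proofs use similar notions, with no loss in cost.

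Section 2 compares our results with earlier work, and Section 3 describes the new ideas. Section 4 presents the main algorithm and the theorems. Complete proofs are in the appendix.

## 2 Concrete Contributions

### 2.1 $k$-Median

Let $\Delta$ be the largest number of functions that are finite at a single center. Since $\mathrm{opt}_k<\infty$, we have $n/k\le\Delta$.

**Size approximation.** We compute, deterministically and in polynomial time, a set $S$ with $\mathrm{cost}(S)\le\mathrm{opt}_k$ and
$$|S|\le\Big(1+O\big(\tfrac1{\log n}\big)\Big)\cdot k\cdot\min\{H_\Delta,\ 1+\ln(n/k)\}.$$
It also satisfies $|S|\le k(\ln(n/k)+6)$; see Theorem 4.4. The earlier bounds, up to rounding, are as follows.

| Reference | Cost / $\mathrm{opt}_k$ | Centers / $k$ |
|---|---|---|
| Lin and Vitter [LV92] | $1+\varepsilon$ | $(1+1/\varepsilon)(1+\ln n)$ |
| Young [You00] | $1+\varepsilon$ | $\ln(n+n/\varepsilon)$ |
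| Chrobak et al. [CKNY08] | $1$ | $O(\log n)$ |
| Young [You25] | $1$ | $1+2\ln(n/k)$ |
| This work | $1$ | $(1+o(1))\min\{H_\Delta,1+\ln(n/k)\}$ |

**Optimality.** Given a set cover instance, put an element at distance $1$ from the sets that contain it and at distance $3$ from the other sets. Let all remaining distances be $2$. This is a metric, and a family of sets costs $n$ exactly when it is a cover. By [DS14], unless P = NP, there is no polynomial-time $(1-\varepsilon)\ln n$-size approximation, even for metric $k$-median.

Our result therefore determines the leading constant. We do not know whether the $o(1)$ term can be removed altogether.

### 2.2 Capacities, outliers and fault tolerance

Suppose that each center has a hard capacity, that a given number of clients may be discarded, or that a client must be served by several distinct centers. In the last case $n$ denotes the total demand.

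**Size approximation.** For all of these problems we pay at most the optimum and open $(1+o(1))\,k(1+\ln(n/k))$ centers (Theorem 4.2). No capacity is exceeded and no additional client is discarded.

Submodular covering [Wol82, BKP01], applied directly, gives ratios that grow with the logarithm of the largest cost. Ratios close to $\ln n$ are known for the *sum* of opening and assignment costs [Hoc82, LK11], but those guarantees do not keep the assignment cost below the optimum.

**Weighted centers.** If centers have weights and the optimum may use total weight $W$, we use total weight $W(\ln n+\ln\ln n+O(1))$ (Theorem 4.3).

### 2.3 Bounded VC-dimension

Suppose that the sets $\{x: f(x)\le r\}$ form a range space of VC-dimension $d\ge1$. Then $O(dk\log 2k)$ centers suffice (Theorem 4.5). This extends the covering bound of Brönnimann and Goodrich [BG95] to arbitrary costs. For comparison, the filtering of [LV92] followed by an $\varepsilon$-net pays $(1+\varepsilon)\mathrm{opt}_k$ and opens $O((dk/\varepsilon)\log(k/\varepsilon))$ centers.

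## 3 Novelties in proof techniques

**Measuring excess cost in clients.** Suppose that every client has a center at which it pays zero. Opening these centers for $k$ clients can repair a solution in one of two ways. It can remove $k$ very expensive clients, or it can save a $k/n$ fraction of the cost. A final repair of this kind already appears in [CKNY08].

An analysis that follows one capped cost has to prepare for both repairs. With the cap at $\mathrm{opt}_k/k$, the excess cost must fall from $(n/k)\mathrm{opt}_k$ to $(k/n)\mathrm{opt}_k$. That takes $2k\ln(n/k)$ greedy steps.

We aim instead at a robust median. For a price $\tau$, we let a client leave our centers by paying a surcharge $\tau$, and we divide the resulting excess cost by $\tau$. This *deficit* is measured in clients, so it starts below $n$ whatever $\tau$ is. By duality, a set whose deficit is at most $k$ at logarithmically many prices is a robust median with $O(k)$ exceptions. We reduce all these deficits together, and so pay for the factor $n/k$ only once.

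Submodularity of assignment costs is classical [NWF78]. So is adding up truncated objectives [Wol82, KMGG08]; see also [Udw18] for handling few objectives with many elements. What is new is the choice and scaling of the objectives.

**Light and heavy ranges.** We write the cost as an integral over ranges (cf. [FL11]). We then split the ranges by their mass in a fractional solution.

A *light* range, of mass below $1/2$, is missed by $2k$ random centers with probability no larger than what the fractional solution pays for it. Light ranges therefore lose nothing. *Heavy* ranges form an ordinary covering problem, to which nets apply as in [BG95, ERS05]. Filtering [LV92] also covers the ranges above a mass threshold, but it bounds the remaining cost by Markov's inequality, which is the source of its factor $1+\varepsilon$.

## 4 Framework overview

### 4.1 Networks and robust medians

One model covers all the variants of Section 2.2. A *network* is a directed graph with a sink $t$ that has no outgoing arcs. The other nodes have non-negative integer supplies, which sum to $n$. Arcs have non-negative integer capacities and costs. A *flow* $A$ routes all the supply to $t$, and $c(A)$ denotes its cost.

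The *centers* are a set $X$ of arcs that enter $t$. For $S\subseteq X$, define
$$\mathrm{out}_S(A)=\sum_{x\in X\setminus S}A(x),\qquad \mathrm{cost}(S)=\min\{c(A):\mathrm{out}_S(A)=0\},\qquad b=\mathrm{cost}(X).$$
The value $\mathrm{opt}_k$ is defined as before.

For $k$-median, each client is a node of supply $1$. It has an arc of capacity $1$ and cost $f(x)$ to the tail of every center $x$ with $f(x)<\infty$. Centers have cost $0$ and capacity $n$. The variants are obtained as follows.

- Hard capacities are the capacities of the arcs in $X$.
- Fault tolerance corresponds to larger supplies.
- To allow $q$ outliers, add a node that all clients reach for free. Join it to $t$ by an arc of cost $0$ and capacity $q$ that does not belong to $X$.

The next definition resembles the robust medians of [FL11]. The exceptional clients are still served and paid for, but they may use centers outside $S$.

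**Definition 4.1 (robust median and deficit).** Fix a budget $B>b$. A set $S\subseteq X$ is a *$(D,B)$-median* if some integral flow $A$ has $c(A)\le B$ and $\mathrm{out}_S(A)\le D$. For $\tau\ge0$, let
$$\mathrm{cost}_\tau(S)=\min_A\big(c(A)+\tau\cdot\mathrm{out}_S(A)\big).$$
For $\tau>0$, the *deficit* of $S$ at price $\tau$ is
$$g_\tau(S)=\max\Big\{0,\ \frac{\mathrm{cost}_\tau(S)-B}{\tau}\Big\}.$$

Since $\mathrm{cost}_\tau(S)\le b+n\tau$, we always have $g_\tau(S)\le n$. Both $\mathrm{cost}_\tau(S)$ and $g_\tau(S)$ are non-increasing in $S$.

### 4.2 Size approximation

The algorithm takes a budget $B>b$ and an integer $p\ge1$. The simplest case is $p=1$.

> **Algorithm** Median$(k,B,p)$
>
> 1. $L\gets\lceil\log_{1+1/p}(pn/k)\rceil$; $\ K\gets k+(p-1)L$; $\ D\gets\lceil(1+1/p)k\rceil$; $\ S\gets\emptyset$.
> 2. Let $\tau_i=(1+1/p)^i(B-b)/n$ for $0\le i\le L$, and let $\Phi(S)=\sum_{i=1}^Lg_{\tau_i}(S)^p$.
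> 3. **While** $\Phi(S)>k^p$: add to $S$ a center $x$ with $\Phi(S\cup\{x\})\le(1-p/K)\Phi(S)$. If there is none, **fail**.
> 4. Compute a cheapest integral flow $A$ with $\mathrm{out}_S(A)\le D$.
> 5. **Return** $S\cup\{x\in X:A(x)>0\}$.

**Theorem 4.2.** For every network, a set $S\subseteq X$ with $\mathrm{cost}(S)\le\mathrm{opt}_k$ can be computed in deterministic polynomial time, such that both of the following hold:

1. $|S|\le k\big(\lambda+\ln\lceil\log_2(n/k)\rceil+2\big)+1$;
2. $|S|\le k(1+\lambda)+O(k^{2/3}\log^2n)$.

In particular, $|S|\le\big(1+O(\frac{\log\log n}{\log n})\big)\,k(1+\lambda)$.

**Theorem 4.3.** Suppose that the centers of a network have positive rational weights, and that some set of weight at most $W$ has finite cost. In deterministic polynomial time one can compute a set of weight at most
$$W\big(\ln(2n\lceil\log_2 2n\rceil)+2\big)$$
whose cost is at most that of every set of weight at most $W$.

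### 4.3 From range spaces to $k$-median

For plain $k$-median we obtain sharper bounds. They hold relative to the value $\mathrm{lp}\le\mathrm{opt}_k$ of the standard linear relaxation.

Let $h$ be the piecewise linear function with $h(j)=H_j$ at the integers $j\ge0$. It is concave and increasing, and $\ln s\le h(s)\le1+\ln s$ for $s\ge1$. Hence
$$h(n/k)\le\min\{H_\Delta,\ 1+\lambda\}.$$

**Theorem 4.4.** For $k$-median, a set $S$ with $\mathrm{cost}(S)\le\mathrm{lp}$ can be computed in deterministic polynomial time, such that both of the following hold:

1. $|S|\le k(\lambda+6)$;
2. $|S|\le k\,h(n/k)+O(n^{2/3}\log n)$.

In particular, $|S|\le(1+O(1/\log n))\,k\,h(n/k)$.

For $f\in F$ and $r\ge0$, let $\mathbf{range}(f,r)=\{x\in X:f(x)\le r\}$. An *$\varepsilon$-net* for a distribution on $X$ is a subset of $X$ that meets every range of probability at least $\varepsilon$.

**Theorem 4.5.** Suppose that a $\frac1{2k}$-net of size at most $s$ can be computed for any distribution on $X$. Then one such computation, and polynomial additional time, give a set $S$ with $\mathrm{cost}(S)\le\mathrm{lp}$ and $|S|\le s+2k$. In particular, if the ranges have VC-dimension $d\ge1$, then $O(dk\log2k)$ centers of cost at most $\mathrm{lp}$ can be found in expected polynomial time.

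# Appendix

## 5 Road map

- In Section 6 we show that small deficits give a robust median, and that a single center can reduce the potential $\Phi$.
- In Section 7 we analyze the algorithm and prove Theorems 4.2 and 4.3.
- In Section 8 we split the cost into ranges and prove Theorem 4.5 and the first bound of Theorem 4.4.
- In Section 9 we prove the second bound of Theorem 4.4.

We use two standard facts about flows [AMO93].

**Integrality.** A feasible minimum-cost flow problem with integer supplies and capacities has an integral optimum, which can be found in polynomial time.

**Cycle decomposition.** If $A$ and $A^*$ are integral flows, then $A^*-A$ is a sum of unit circulations along simple cycles. These use an arc $e$ forward only if $A^*(e)>A(e)$, and backward only if $A^*(e)<A(e)$. Adding any subfamily of them to $A$ gives a flow.

## 6 From deficits to robust medians

Throughout this section, $B>b$, and $L,K,D,\tau_i,\Phi$ are as in the algorithm.

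**Lemma 6.1.** If $g_{\tau_i}(S)\le k$ for every $1\le i\le L$, then $S$ is a $(D,B)$-median. This holds for every real $k\in(0,n)$.

**Proof.** The assumption says that $\mathrm{cost}_{\tau_i}(S)\le B+k\tau_i$ for $1\le i\le L$. We claim that
$$\mathrm{cost}_\tau(S)\le B+D\tau\qquad\text{for every }\tau\ge0.\tag{1}$$

If $\tau\le\tau_0$, then $\mathrm{cost}_\tau(S)\le b+n\tau_0=B$.

If $\tau_{i-1}<\tau\le\tau_i$ for some $1\le i\le L$, then
$$\mathrm{cost}_\tau(S)\le\mathrm{cost}_{\tau_i}(S)\le B+k\tau_i\le B+(1+1/p)k\tau\le B+D\tau.$$

Finally, let $\tau>\tau_L$, and let $A'$ attain $\mathrm{cost}_{\tau_L}(S)$. We have $c(A')\ge b$, and the choice of $L$ gives $\tau_L\ge p(B-b)/k$. Hence
$$\mathrm{out}_S(A')\le\frac{B+k\tau_L-b}{\tau_L}\le k+\frac kp\le D.$$
Evaluating $A'$ at price $\tau$ gives
$$\mathrm{cost}_\tau(S)\le B+k\tau_L+D(\tau-\tau_L)\le B+D\tau.$$
This proves (1).

Now consider the linear program $\min\{c(A):A\text{ is a flow},\ \mathrm{out}_S(A)\le D\}$. It is feasible, as $A'$ shows. By linear programming duality, its value is
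$$\sup_{\tau\ge0}\big(\mathrm{cost}_\tau(S)-D\tau\big),$$
which is at most $B$ by (1).

This program is itself a minimum-cost flow problem. Indeed, redirect the arcs of $X\setminus S$ to a new node, and join that node to $t$ by an arc of capacity $D$ and cost $0$. The program therefore has an integral optimum. ∎

**Lemma 6.2.** Let $O\subseteq X$ satisfy $\mathrm{cost}(O)\le B$. For every $S\subseteq X$ and $\tau>0$,
$$\sum_{x\in O}\big(g_\tau(S)-g_\tau(S\cup\{x\})\big)\ge g_\tau(S).$$

**Proof.** If $g_\tau(S)=0$, both sides are zero. So assume $g_\tau(S)>0$. Then $O\ne\emptyset$, since $\mathrm{cost}_\tau(S)\le\mathrm{cost}(\emptyset)$.

Let $A$ and $A^*$ be integral flows that attain $\mathrm{cost}_\tau(S)$ and $\mathrm{cost}(O)$, respectively. Decompose $A^*-A$ into cycles. All centers enter $t$, so a simple cycle uses at most one center forward. That center carries flow in $A^*$, so it lies in $O$, and we give the cycle to it. A cycle that uses no center forward is given to an arbitrary member of $O$.

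For $x\in O$, let $A_x$ be $A$ plus the cycles given to $x$. Then $A_x$ is a flow, $A_x(v)\le A(v)$ for every center $v\ne x$, and $\sum_{x\in O}(A-A_x)=A-A^*$. In particular,
$$\sum_{x\in O}\big(c(A)-c(A_x)\big)=c(A)-c(A^*).\tag{2}$$
Moreover,
$$\sum_{x\in O}\big(\mathrm{out}_S(A)-\mathrm{out}_{S\cup\{x\}}(A_x)\big)=\sum_{v\in X\setminus S}\ \sum_{x\in O}\big(A(v)-\mathbf 1[v\ne x]\,A_x(v)\big).\tag{3}$$
Every term on the right is non-negative. If $v\in O$, the term with $x=v$ equals $A(v)$. If $v\notin O$, the inner sum equals $A(v)-A^*(v)=A(v)$. So (3) is at least $\mathrm{out}_S(A)$.

Put $\sigma_x=\mathrm{cost}_\tau(S)-\mathrm{cost}_\tau(S\cup\{x\})\ge0$. Use $A_x$ as a candidate flow for $S\cup\{x\}$, and add (2) to $\tau$ times (3). This gives
$$\sum_{x\in O}\sigma_x\ge\mathrm{cost}_\tau(S)-c(A^*)\ge\tau g_\tau(S).$$
The lemma follows, because $g_\tau(S)-g_\tau(S\cup\{x\})=\min\{g_\tau(S),\sigma_x/\tau\}$. ∎

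**Lemma 6.3.** If $B\ge\mathrm{opt}_k$ and $\Phi(S)>0$, then some center $x$ satisfies $\Phi(S\cup\{x\})\le(1-p/K)\Phi(S)$.

**Proof.** Let $O$ be an optimal set of at most $k$ centers, and write $g_i=g_{\tau_i}$. A deficit that is zero stays zero, so we consider only the indices $i$ with $g_i(S)>0$.

For each such $i$, Lemma 6.2 gives numbers $\beta_{ix}\ge0$ with
$$\sum_{x\in O}\beta_{ix}=1\qquad\text{and}\qquad g_i(S\cup\{x\})\le(1-\beta_{ix})\,g_i(S).$$
Let $\omega_x=1+(p-1)\sum_i\beta_{ix}$. Then $\sum_{x\in O}\omega_x\le K$. Choose $x\in O$ with probability proportional to $\omega_x$.

For $\beta\in[0,1]$ we have $(1-\beta)^{p-1}\le e^{-(p-1)\beta}\le1/(1+(p-1)\beta)$. Hence
$$1-(1-\beta)^p\ge\frac{p\beta}{1+(p-1)\beta}.$$
It follows that, for every $i$,
$$\mathbb E\big[1-(1-\beta_{ix})^p\big]\ge\sum_{x\in O}\frac{\omega_x}{K}\cdot\frac{p\beta_{ix}}{1+(p-1)\beta_{ix}}\ge\frac pK.$$
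Multiplying by $g_i(S)^p$ and summing over $i$ gives $\mathbb E\,\Phi(S\cup\{x\})\le(1-p/K)\Phi(S)$. ∎

## 7 From robust medians to size approximations

**Lemma 7.1.** The algorithm does not fail if $B\ge\mathrm{opt}_k$. Whenever it does not fail, it returns a set of cost at most $B$ and of size at most
$$\Big\lceil K\Big(\lambda+\frac{\ln L}{p}\Big)\Big\rceil+D.\tag{4}$$

**Proof.** The first claim is Lemma 6.3.

Initially $\Phi\le Ln^p$, and each iteration multiplies $\Phi$ by at most $e^{-p/K}$. So Line 3 performs at most $\lceil(K/p)\ln(Ln^p/k^p)\rceil$ iterations. This is the first term of (4).

When the loop ends, $g_{\tau_i}(S)\le k$ for all $1\le i\le L$. By Lemma 6.1, the flow in Line 4 exists and costs at most $B$. Since it is integral, it uses at most $D$ centers outside $S$. ∎

**Proof of Theorem 4.2.** We first remove the need to know $\mathrm{opt}_k$. Call an integer $j\ge b$ *successful* if the algorithm does not fail with $B=j+\frac12$. In that case its output costs at most $j$, since costs are integers. Declare $b-1$ unsuccessful.

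Every $j\ge\mathrm{opt}_k$ is successful. This includes the sum, over all arcs, of capacity times cost. Binary search therefore finds a successful $j$ such that $j-1$ is unsuccessful. Then $j-1<\mathrm{opt}_k$, so the output for $j$ costs at most $\mathrm{opt}_k$.

We run this search for two values of $p$ and keep the smaller output.

For $p=1$ we have $K=k$, $D=2k$ and $L=\lceil\log_2(n/k)\rceil$. So (4) gives the first bound.

For $p=\lceil k^{1/3}\rceil\le k$ we have $L\le1+2p\ln n$. So (4) is at most
$$k\lambda+k+\frac{k(1+\ln L)}p+pL\lambda+L\ln L+2=k(1+\lambda)+O(k^{2/3}\log^2n).$$

The last assertion of the theorem follows from the second bound when $k\ge\sqrt n$. Otherwise $\lambda\ge\frac12\ln n$, and it follows from the first bound.

As for the running time, $p\le|X|$ and $L=O(p\log n)$, so all numbers in the algorithm are rationals of polynomial length. Every iteration adds a new center. Each evaluation of $\Phi$ takes $L$ minimum-cost flow computations. ∎

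For plain $k$-median no flow computation is needed. In that case
$$\mathrm{cost}_\tau(S)=\sum_{f\in F}\min\{f(S),\ f(X)+\tau\},$$
and Line 4 amounts to giving their best centers to the $D$ clients with the largest values of $f(S)-f(X)$.

**Proof of Theorem 4.3.** Let $w(x)$ denote the weight of $x$. Delete the centers that are heavier than $W$, and define $b$ in the remaining network. Let $O$ be a cheapest set of weight at most $W$.

Run the algorithm with $p=1$ and with $\frac12$ in place of $k$. Then $L=\lceil\log_22n\rceil$ and $D=1$. Replace the requirement on $x$ in Line 3 by
$$\Phi(S\cup\{x\})\le\big(1-w(x)/W\big)\,\Phi(S).$$

Suppose that $B\ge\mathrm{cost}(O)$. Summing Lemma 6.2 over the prices gives
$$\sum_{x\in O}\big(\Phi(S)-\Phi(S\cup\{x\})\big)\ge\Phi(S)\ge\sum_{x\in O}\frac{w(x)}W\,\Phi(S).$$
So a suitable $x$ exists in every iteration.

Consider any run that does not fail. Before its last iteration we have $\frac12<\Phi(S)\le nL\,e^{-w(S)/W}$, so $w(S)\le W\ln(2nL)$ at that time. The last iteration and Line 5 each add at most one center, of weight at most $W$. By Lemma 6.1, the output costs at most $B$. The search over $B$ is as in the previous proof. ∎

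## 8 From range spaces to $k$-median

We return to plain $k$-median. Let $(a,y)$ be an optimal solution of
$$\mathrm{lp}=\min\Big\{\sum_{f,x}a_{fx}f(x)\ :\ \sum_xa_{fx}=1\ \text{ for all }f,\quad 0\le a_{fx}\le y_x,\quad\sum_xy_x=k\Big\},$$
where $a_{fx}=0$ whenever $f(x)=\infty$. Let
$$z(f,r)=\sum_{x\in\mathbf{range}(f,r)}a_{fx}.$$
Then
$$\mathrm{lp}=\sum_f\int_0^\infty\big(1-z(f,r)\big)\,dr,\qquad \mathrm{cost}(S)=\sum_f\int_0^\infty\mathbf 1\big[S\cap\mathbf{range}(f,r)=\emptyset\big]\,dr.$$

Call a pair $(f,r)$ *light* if $z(f,r)<\frac12$, and *heavy* otherwise. Splitting both integrals accordingly, we write
$$\mathrm{lp}=\mathrm{lp}_{\rm light}+\mathrm{lp}_{\rm heavy},\qquad\mathrm{cost}(S)=\mathrm{cost}_{\rm light}(S)+\mathrm{cost}_{\rm heavy}(S).$$
Both parts of the cost are non-increasing in $S$. For each $f$ the integrands are constant between consecutive values of $f$, so the integrals are sums of polynomially many terms.

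**Lemma 8.1.** A set $S_1$ of at most $2k$ centers with $\mathrm{cost}_{\rm light}(S_1)\le\mathrm{lp}_{\rm light}$ can be computed in deterministic polynomial time.

**Proof.** Draw $2k$ centers independently from the distribution $y/k$. Let $(f,r)$ be light and put $z=z(f,r)$. Its range is missed with probability at most
$$(1-z/k)^{2k}\le e^{-2z}\le1-z.$$
The last inequality holds at $z=0$ and at $z=\frac12$, and hence between them by convexity.

Integrating gives $\mathbb E\,\mathrm{cost}_{\rm light}(S_1)\le\mathrm{lp}_{\rm light}$. Given any prefix of the draws, the probability of missing a range is either zero or an explicit power. So we can fix the draws one at a time without increasing the conditional expectation. ∎

**Proof of Theorem 4.5.** Let $N$ be a $\frac1{2k}$-net for $y/k$. The range of a heavy pair has probability at least $\frac1{2k}$, so $\mathrm{cost}_{\rm heavy}(N)=0$. Hence $\mathrm{cost}(N\cup S_1)\le\mathrm{lp}$.

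In VC-dimension $d$, a sample of $O((d/\varepsilon)\log(2/\varepsilon))$ independent draws from any distribution is an $\varepsilon$-net with probability at least $\frac12$ [BEHW89]. There are at most $n|X|$ non-empty ranges, so we can test a sample and redraw it until it is a net. ∎

Without a bound on the dimension, we may miss some heavy ranges, provided that we pay no more for them than the fractional solution does.

We first decompose $(a,y)$ into *stars*. For each center $x$, let $u$ run over $(0,y_x]$ and put $J=\{f:a_{fx}\ge u\}$. This yields at most $n+1$ distinct sets $J$, possibly including the empty set. Give the star $(x,J)$ a mass $\mu(x,J)$ equal to the length of its interval of values $u$. Then
$$\sum_{(x,J)}\mu(x,J)=k,\qquad\sum_{J\ni f}\mu(x,J)=a_{fx}\quad\text{for all }f,x.\tag{5}$$

**Lemma 8.2.** A set $S_2$ of at most $k(\lambda+4)$ centers with $\mathrm{cost}_{\rm heavy}(S_2)\le\mathrm{lp}_{\rm heavy}$ can be computed in deterministic polynomial time.

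**Proof.** Draw $T=\lceil k(\lambda+3)\rceil$ stars independently from $\mu/k$. Call a client *missed* if it lies in no drawn star, and let $M$ be the number of missed clients. By (5),
$$\mathbb E M=n(1-1/k)^T\le ke^{-3}<k/2.$$
Let $S_2$ consist of the centers of the drawn stars, together with a best center for each missed client.

Call a heavy pair $(f,r)$ *bad* if $f$ is not missed, but no drawn star $(x,J)$ has both $f\in J$ and $f(x)\le r$. Put
$$Q=\sum_f\int_0^\infty\mathbf 1[(f,r)\text{ is bad}]\,dr.$$
A best center of $f$ lies in every non-empty range of $f$, and the range of a heavy pair is non-empty. Hence $\mathrm{cost}_{\rm heavy}(S_2)\le Q$.

By (5), a heavy pair with $z=z(f,r)$ is bad with probability
$$(1-z/k)^T-(1-1/k)^T.$$
This function of $z$ is convex on $[\frac12,1]$ and vanishes at $z=1$. At $z=\frac12$ it is at most $e^{-3/2}<\frac14$. It is therefore at most $(1-z)/2$ on the whole interval, and so $\mathbb EQ\le\mathrm{lp}_{\rm heavy}/2$.

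Thus $Q/\mathrm{lp}_{\rm heavy}+M/k$ has expectation below $1$. (If $\mathrm{lp}_{\rm heavy}=0$, then $Q$ is always $0$ and we omit the first term.) The conditional expectations are again explicit, so we can find an outcome of value below $1$.

This outcome has $Q\le\mathrm{lp}_{\rm heavy}$ and $M\le k-1$. Hence $|S_2|\le T+k-1\le k(\lambda+4)$. ∎

The set $S_1\cup S_2$ costs at most $\mathrm{lp}$ and has at most $k(\lambda+6)$ centers. This is the first bound of Theorem 4.4.

## 9 $k$-Median with many centers

When $n/k$ is small, an additive $O(k)$ is not a lower-order term. For this case we use the sampling scheme of Young [You00]. We first cut the stars into small pieces, which makes the number of opened centers concentrate.

**Lemma 9.1.** A set $S$ with $\mathrm{cost}(S)\le\mathrm{lp}$ and $|S|\le k\,h(n/k)+O(n^{2/3}\log n)$ can be computed in deterministic polynomial time.

**Proof.** Subtract $f(X)$ from each function $f$. This changes $\mathrm{lp}$ and every cost by the same amount, so we may assume that $f(X)=0$ for all $f$.

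*Pieces.* Let $\Lambda=\lceil n^{1/3}\rceil$. Cut the client set $J$ of each star into $\lfloor|J|/\Lambda\rfloor$ pieces of size $\Lambda$ and at most one smaller piece. Each piece keeps the center and the mass of its star. The pieces that contain a given client then have total mass $1$.

For $U\subseteq F$, define
$$\Psi(U)=\sum_{\text{pieces }P}\mu(P)\,H_{|P\cap U|}.$$
By (5), $\sum\mu(x,J)|J|=n$. Hence $\Psi(F)\le n$, and by concavity of $h$,
$$\Psi(F)\le\sum_{(x,J)}\mu(x,J)\Big(H_{|J|}+\frac{|J|}\Lambda H_\Lambda\Big)\le k\,h(n/k)+\frac{nH_\Lambda}\Lambda.\tag{6}$$

*One step.* Let $U$ be the set of unassigned clients, initially $F$. Let $\nu$ be the total mass of the pieces that meet $U$. Choose one of these pieces, $P$, with probability $\mu(P)/\nu$. Open its center and assign the clients of $P\cap U$ to it. The process ends when $U=\emptyset$, after some number $T\le n$ of steps.

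In one step, a client $f\in U$ is assigned to $x$ with probability $a_{fx}/\nu$. So it is assigned to some center with probability $1/\nu$.

*The cost.* Let $U_j$ be the set of unassigned clients after $j$ steps, and define
$$C_j=\frac1{\mathrm{lp}}\Big(\text{cost of the assignments made so far}+\sum_{f\in U_j}\sum_xa_{fx}f(x)\Big).$$
By the previous paragraph, $C_j$ is a non-negative martingale with $C_0=1$. If $\mathrm{lp}=0$, every assignment is free, and we set $C_j=1$.

*The number of steps.* Let $Z$ be the decrease of $\Psi$ in one step. Removing a client decreases $\Psi$ by at most $1$, so $0\le Z\le\Lambda$.

Consider a piece that has $u\ge1$ unassigned clients and loses $i$ of them. Then $H_u-H_{u-i}\ge i/u$ and $\mathbb E\,i=u/\nu$. Summing over the pieces that meet $U$ gives $\mathbb EZ\ge1$.

Put $\theta=1/\Lambda$ and $\gamma=1-e^{-\theta}\ge\theta/(1+\theta)$. By convexity,
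$$\mathbb E\,e^{-\theta Z/\Lambda}\le1-\gamma\,\mathbb EZ/\Lambda\le e^{-\gamma/\Lambda}.$$
Therefore
$$Y_j=\exp\Big(\frac{\gamma j+\theta\Psi(U_j)-\theta\Psi(F)}\Lambda\Big)$$
is a positive supermartingale with $Y_0=1$.

*Derandomization.* In every step, some piece does not increase $C_j+Y_j/n$. We evaluate this quantity to within $1/(2n^3)$ for each piece that meets $U$, and take the piece with the smallest value. At the end,
$$C_T+\frac{Y_T}n\le1+\frac1n+\frac1{n^2}\le\frac n{n-1}.\tag{7}$$

By (7), $Y_T\le2n$. Since $\Psi(\emptyset)=0$, we obtain
$$T\le(1+\theta)\big(\Psi(F)+\Lambda^2\ln2n\big)\le\Psi(F)+\frac n\Lambda+2\Lambda^2\ln2n.$$
By (6), this is at most $k\,h(n/k)+O(n^{2/3}\log n)$.

Also by (7), the assignment costs at most $\frac n{n-1}\mathrm{lp}$. As in [CKNY08], we open one more center, at which the most expensive client pays zero. This multiplies the cost by at most $1-1/n$, and so brings it down to at most $\mathrm{lp}$. ∎

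**Proof of Theorem 4.4.** Return the smaller of $S_1\cup S_2$ and the set from Lemma 9.1. It costs at most $\mathrm{lp}$ and satisfies both bounds.

If $k\ge n^{3/4}$, then $n^{2/3}\log n=O(k/\log n)$ and $h(n/k)\ge1$. The last assertion of the theorem then follows from the second bound.

If $k<n^{3/4}$, then $h(n/k)\ge\lambda\ge\frac14\ln n$, and it follows from the first bound. ∎
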